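# CatLoRT: Reproducing full-rank training on quadratic losses by low-rank accumulation, in less memory than the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulated low-rank training builds an $n\times m$ weight matrix, $m\le n$, from adapters of rank $r$. In multi-output linear regression, $\lceil m/r\rceil$ exactly solved stages are known to reach the full-rank optimum. We prove an equivalence that covers every convex quadratic loss and accounts for the work inside the stages. Take any stable full-rank optimizer that combines exact gradients with prescribed coefficients, such as gradient descent with momentum. For any fixed ratio $r/m$ with $r\ge2$, a randomized procedure outputs $\lceil m/r\rceil$ adapters whose sum is the optimizer's $t$-th iterate, to accuracy $\varepsilon$. It makes $t\cdot\operatorname{polylog}(nmt/\varepsilon)$ adapter gradient queries, stores $O(r(n+m))$ numbers up to an additive polylogarithmic term, and never holds a full weight matrix. A second version keeps the weight matrix and attains the accelerated rate at every rank, including $r=1$, up to polylogarithmic factors and without a momentum buffer. Both follow from a theorem in numerical linear algebra: a bounded polynomial of degree $t$ in a symmetric matrix can be applied to a vector with $t\cdot\operatorname{polylog}$ products, in memory equal to any fixed fraction of one vector. The polylogarithmic factors are large, and we make no claim of practical efficiency.

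## 1 Introduction

Training a large model requires several arrays as large as the model itself: the weights, their gradient and the optimizer states. Low-rank adapters (Hu et al., 2021) shrink the last two, but one adapter cannot represent a matrix of high rank. ReLoRA (Lialin et al., 2024) and AccLoRT (Anonymous, n.d.) therefore train a sequence of adapters and merge each into a frozen matrix.

The AccLoRT paper asks whether this can deliver full-rank training while saving memory from the first step to the last. Its Theorem 5.1 treats the loss $\|Y-WX\|_F^2$. If every stage is solved exactly, then $\lceil m/r\rceil$ accumulations give the least-squares solution.

That theorem leaves three gaps. It depends on the Kronecker structure of the Hessian, and on other quadratics the same rule can need a number of stages proportional to the condition number. It does not count the gradients spent inside a stage. Finally, the frozen matrix grows to full size and must stay in memory. This leads to our question: *can $\lceil m/r\rceil$ accumulations reproduce a full-rank training run, with nearly the same number of gradients and only adapter-sized memory?*

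We show that they can for all convex quadratic losses, when $r/m$ is fixed. Our procedure, CatLoRT, is catalytic: its subroutines borrow memory that is already occupied and restore it afterwards. It cuts the spectrum of the Hessian into windows. In a window with few eigenvalues, the whole training run can be replayed in compressed coordinates. A window with many eigenvalues is made so narrow that the run acts on it as a polynomial of low degree. Our contributions are as follows.

- **Polynomials in less than one vector.** A bounded polynomial of degree $t$ in a symmetric $d\times d$ matrix can be applied with four registers of length $d/K$ and a polylogarithmic number of scalars. For fixed $K$ this takes $t\cdot\operatorname{polylog}(dt/\varepsilon)$ block products (Theorem 4.2).
- **Equivalence with full-rank training.** On convex quadratics with exact gradients, any stable linear optimizer is reproduced by $\lceil m/r\rceil$ accumulations. For fixed $r/m$ the overhead in queries is polylogarithmic, and the accumulated matrix is never read (Theorem 4.3).
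- **Acceleration without a momentum buffer.** If the accumulated matrix is kept and extra merges are allowed, the simulation works at every rank. Quadratics of condition number $\kappa$ are then solved with $(m/r)\sqrt\kappa\cdot\operatorname{polylog}$ adapter queries (Theorem 4.4 and Corollary 5.1).

## 2 Related works

**Accumulating low-rank adapters.** Besides ReLoRA and AccLoRT, chains of adapters were studied by Xia et al. (2024) and Malinovsky et al. (2024). The latter prove convergence for general smooth losses with random adapter subspaces. Under strong convexity their bound has order $(m/r)\kappa\log(1/\varepsilon)$. GaLore (Zhao et al., 2024) compresses the optimizer state instead of the update. All these methods keep the weights in memory. We treat a narrower class of losses, but obtain the dependence $\sqrt\kappa$ and can dispense with the stored weights.

**Linear algebra in small space.** Standard Krylov methods store several full vectors. Liu et al. (2025) solve general linear systems in linear space, and point out a barrier to polynomially smaller space. Below one vector, recursive squaring in the style of Savitch (1970) applies a polynomial of degree $t$ to a matrix with $K\times K$ blocks using $t^{O(\log K)}$ block products.

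Computing in occupied registers goes back to Ben-Or & Cleve (1992), and was developed by Buhrman et al. (2014) and Cook & Mertz (2024). Chmel et al. (2026) and Chakraborty et al. (2026) give polynomial-time algorithms with sublinear catalytic space, the latter for small powers of general matrices. These results reach smaller memory than ours. We know of no earlier bound that is nearly linear in $t$ for all symmetric matrices and uses less than one vector of memory.

**Sketching and spectral windows.** Our inversion step builds on randomized low-rank approximation and Nyström preconditioning (Halko et al., 2011; Frangella et al., 2023). Chains of sketched preconditioners whose square-root condition numbers telescope appear in Dereziński & Sidford (2025). Balabanov et al. (2025) apply sketched preconditioners without storing a basis. Musco et al. (2018) build spectral windows from linear solvers and count eigenvalues by trace estimation. These methods all work with full vectors.

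## 3 Theoretical background

### 3.1 Background & low-rank adapters

Let $W\in\mathbb R^{n\times m}$ with $m\le n$, and put $N=\lceil m/r\rceil$. We consider losses
$$f(W)=\tfrac12\langle W,HW\rangle-\langle b,W\rangle,\qquad 0\preceq H\preceq\beta I,$$
where $\beta$ is known and $H$ is otherwise an arbitrary operator on $\mathbb R^{n\times m}$. This includes the squared loss of any linearized network.

An **adapter query** chooses $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{r\times m}$ and receives the exact gradient
$$\nabla_A f(W_{\rm acc}+AB)=\nabla f(W_{\rm acc}+AB)B^\top.$$
We count these queries and the optimizer's memory. We do not count other arithmetic, or the memory for data and activations. Arithmetic is exact, except in Appendix F, which treats rounding.

A **linear optimizer** starts at $W_0=0$ and forms each iterate as a prescribed linear combination of earlier iterates and their gradients. Examples are gradient descent, heavy ball and Nesterov's method, with any schedule, weight decay or averaging. By induction,
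$$W_t=p_t(H)b,\qquad \deg p_t<t.$$
We assume that the scalar polynomial $p_t$ can be evaluated, and put $\Gamma=\max\{1,\beta\max_{[0,\beta]}|p_t|\}$. The optimizer is **stable** if $|1-xp_t(x)|$ is bounded on $[0,\beta]$ by a polynomial in $t$. Markov's inequality for the derivative of a polynomial then shows that $\Gamma$ is polynomial in $t$.

### 3.2 Greedy accumulation beyond linear regression

Solving each stage exactly does not extend the finite-step equivalence to all quadratics.

**Proposition 3.1.** *Let $m=n$, $r\le n/2$ and $\kappa>1$. There is a quadratic of condition number $\kappa$ and a run of*
$$W_0=0,\qquad W_{j+1}-W_j\in\operatorname*{argmin}_{\operatorname{rank}\Delta\le r}f(W_j+\Delta)$$
*such that $\|W_j-W^*\|_F\ge e^{-2j/(\kappa-1)}\|W^*\|_F$ for all $j$, where $W^*\neq0$ is the minimizer.*

The proof is in Appendix A.

### 3.3 Register programs

Let $d=Ks$ with $K\ge2$. Split a symmetric matrix $M\in\mathbb R^{d\times d}$ into $s\times s$ blocks $M_{ij}$, and a vector $b$ into blocks $b_i$. We have four registers in $\mathbb R^s$, with arbitrary initial contents, and a small scalar memory. A matrix or vector is *explicit* if its entries can be generated one at a time from the scalar memory.

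For distinct registers $y,z$, the **instructions** are:

1. $y\leftarrow y\pm Fz$, where $F$ is explicit or a block of $M$; $y\leftarrow-y$; and swapping $y$ with $z$.
2. $y\leftarrow y\pm g$, where $g$ is explicit or a block of $b$.
3. Reading the scalar $g^\top y$, where $g$ is explicit.

A **program** for $F\in\mathbb R^{s\times s}$ is a sequence of instructions of the first kind that performs $y\leftarrow y+Fz$ and restores the other three registers, whatever they contain. Its length is $\operatorname{cost}(F)\ge1$. For a matrix with at most $K$ block rows and block columns, the cost is the largest cost of a block.

**Proposition 3.2.** *Programs can be combined as follows, where $q$ is a polynomial of degree $D$.*

1. $\operatorname{cost}(\sum_i\alpha_iF_i)=O(\sum_i\operatorname{cost}(F_i))$.
2. $\operatorname{cost}(FG)\le2K(\operatorname{cost}(F)+\operatorname{cost}(G))$.
3. *If $F$ is $s\times s$, then* $\operatorname{cost}(q(F))=O((D+1)\operatorname{cost}(F))$.
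4. *If $F$ is $d\times d$, then* $\operatorname{cost}(q(F))\le(D+2)^{O(\log K)}\operatorname{cost}(F)$.

These rules are standard in spirit. Nesting them never requires a fifth register. The difficulty is that rule 3 is cheap but applies only to small matrices, whereas rule 4 is affordable only at low degree.

### 3.4 Random sign matrices

Fix $t\ge1$ and $\varepsilon\in(0,\frac12)$. For a large absolute constant $C$, put
$$\Lambda=2dt/\varepsilon,\qquad\delta=\Lambda^{-C},\qquad\ell=\log(1/\delta).$$
We write $\tilde O(x)$ for $x\,(K\ell)^{O(K)}$. Until Section 4.3 we assume that $s/\ell$ exceeds a large absolute constant.

**Proposition 3.3.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ such that the following hold with $k=\lfloor c_0s\rfloor$.*

1. *A random seed of $O(\ell)$ scalars defines an explicit $\Omega\in\{\pm s^{-1/2}\}^{d\times s}$. For any fixed subspace $\mathcal U$ of dimension at most $k$, with probability at least $1-\delta$,*
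$$\|\Omega\|^2\le C_0K,\qquad \tfrac12\|u\|^2\le\|\Omega^\top u\|^2\le\tfrac32\|u\|^2\quad(u\in\mathcal U).\tag{1}$$
2. *If $F\succeq0$ has a program, then $O(K^2\ell\operatorname{cost}(F))$ instructions estimate $\operatorname{tr}F$ to relative error $\frac13$, with probability at least $1-\delta$, and restore the registers.*

Both propositions are proved in Appendix B.

## 4 CatLoRT method

### 4.1 Inversion by accumulation of low-rank corrections

We first invert a matrix at the accelerated rate. The inverse is never stored: only a short description of its program is kept.

**Theorem 4.1.** *Let $F\in\mathbb R^{d\times d}$ be symmetric and have a program. Suppose $\kappa^{-1}I\preceq F\preceq I$ for a known $\kappa\le\Lambda^{10}$. Using $\tilde O(\sqrt\kappa)\operatorname{cost}(F)$ instructions, with probability $1-(K\ell)^{O(1)}\delta$, one finds a symmetric $Z$ such that*
$$\|Z-F^{-1}\|\le\delta,\qquad\operatorname{cost}(Z)=\tilde O(\sqrt\kappa)\operatorname{cost}(F).$$
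*Its program is described by $O(K\ell)$ additional scalars.*

The construction accumulates $O(K)$ corrections of rank at most $s$. Each removes a fixed share of the largest remaining eigenvalues and lowers the top of the remaining spectrum from about $\tau_{j-1}$ to about $\tau_j$. This needs a polynomial of degree about $\sqrt{\tau_{j-1}/\tau_j}$ in an $s\times s$ matrix. The corrections are nested, so their costs multiply, and the product telescopes to $\sqrt\kappa$. Giving every level its own workspace would use $\Theta(d)$ memory, which is why the levels must share registers. The proof is in Appendix C.

### 4.2 Method

Inversion gives access to narrow spectral windows. Near a point $c\in(-1,1)$, a window of radius $h$ costs about $\rho=\sqrt{1-|c|}/h$ products. On that window, a bounded polynomial of degree $t$ can be replaced by one of degree about $t/\rho$. The two factors multiply to $t$.

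---

**Algorithm 1** Catalytic Low-rank Training (CatLoRT)

**Input:** block access to $M$ and $b$, and a polynomial $p$ of degree at most $t$.

1. Bisect $[-1,1]$ until every interval is *light* (few eigenvalues lie near it) or *short* ($\rho\ge t$).
2. For each interval, build spectral windows using Theorem 4.1, and replace $p$ by a local approximation.
3. On a short interval, apply the approximation by rule 4 of Proposition 3.2.
4. On a light interval, compress to dimension $s$, apply the approximation by rule 3, and decode.
5. Add the windowed results and divide by the sum of the windows.

**Output:** an approximation of $p(M)b$, one block at a time.

---

**Theorem 4.2.** *Let $M\in\mathbb R^{d\times d}$ be symmetric with $\|M\|\le1$. Let $p$ have degree at most $t$ and satisfy $|p|\le1$ on $[-1,1]$. Algorithm 1 uses four registers of length $d/K$, with arbitrary initial contents, and $O(K^2\ell^2)$ scalars. With probability at least $1-\varepsilon$, after $\tilde O(t)$ instructions that restore the registers, it has a program for a matrix $\widehat P$ with*
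$$\|\widehat P-p(M)\|\le\varepsilon.$$
*Any block of $\widehat Pb$ can then be added to any register in $\tilde O(t)$ instructions, leaving the other registers unchanged.*

The proof is in Appendix D. The algorithm needs no information about the spectrum beyond $\|M\|\le1$. It also does not hide information in long numbers: $O(\log\Lambda+K\log(K\ell))$ bits per register entry suffice (Appendix F).

### 4.3 Full-rank equivalence of CatLoRT

Return to the setting of Section 3.1. Fix a linear optimizer with $t$-th iterate $W_t$, and put $L=\log(2nmt\Gamma/\varepsilon)$. Our target is
$$\|\widehat W-W_t\|_F\le\varepsilon\|\nabla f(0)\|_F/\beta.\tag{2}$$
The right side is $\varepsilon$ times the length of the first gradient step with step size $1/\beta$.

**Theorem 4.3** (Write-once accumulation). *Let $f$ be a convex quadratic and $2\le r\le m$. A randomized procedure outputs $N=\lceil m/r\rceil$ adapters of rank at most $r$ whose sum $\widehat W$ satisfies (2) with probability at least $1-\varepsilon$. It makes*
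$$t\,(NL)^{O(N)}$$
*adapter queries, all with $W_{\rm acc}=0$. It never reads its output. Besides one adapter and its gradient, it stores at most $2rn+O(N^2L^2)$ numbers.*

The number $N$ cannot be reduced in general, because a sum of fewer adapters has rank below $m$. The state $2rn$ is smaller than the $2r(n+m)$ moments that Adam keeps for one adapter.

When $m/r$ is large, the exponent above is prohibitive. We can then take $K=4$ and use the four quarters of the weight matrix as the registers.

**Theorem 4.4** (In-place accumulation). *Let $f$ be a convex quadratic and $1\le r\le m$. Suppose $W_{\rm acc}$ starts at zero, can be read, and can be changed by merges of rank at most $r$. A randomized procedure ends with $W_{\rm acc}=\widehat W$ satisfying (2) with probability at least $1-\varepsilon$. It uses $Nt\,L^{O(1)}$ adapter queries, $N^2t\,L^{O(1)}$ merges and $O(rn+L^2)$ further memory. The implied constants are absolute.*

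Reading one full gradient takes $N$ adapter queries. The query count thus matches that of the original optimizer up to $L^{O(1)}$. Both theorems are proved in Appendix E.

**AccLoRT vs CatLoRT.** Both methods see the loss through rank-$r$ adapters and return a sum of adapters. AccLoRT trains each adapter to lower the current loss. Write-once CatLoRT computes a piece of the *final* iterate at each accumulation, and its partial sums need not lower the loss. This is how it avoids Proposition 3.1.

## 5 Applications

### 5.1 General least squares

**Corollary 5.1.** *Suppose also that $H\succeq(\beta/\kappa)I$ for a known $\kappa$. Then Theorems 4.3 and 4.4 give $\|\widehat W-W^*\|_F\le\varepsilon\|W^*\|_F$, with $t$ replaced by $\sqrt\kappa$ and $L=\log(2nm\kappa/\varepsilon)$ in their bounds.*

Order $\sqrt\kappa$ gradients are necessary in the worst case in high dimension, even with full gradients and unlimited memory (Nemirovski & Yudin, 1983; see Dereziński et al., 2026, for randomized methods). For fixed $r/m$, the dependence on $\kappa$ is therefore optimal up to logarithms.

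Table 1: Solving a quadratic of condition number $\kappa$, with $N=\lceil m/r\rceil\ge2$.

| Method | Dense matrices stored | Adapter queries |
|---|---|---|
| Full-rank momentum | at least 2 | $O(N\sqrt\kappa\log(1/\varepsilon))$ |
| Random adapter chain (Malinovsky et al., 2024) | 1 | $O(N\kappa\log(1/\varepsilon))$ |
| Recursive squaring | 0 | $(\kappa L)^{O(\log N)}$ |
| CatLoRT, in place | 1 | $N\sqrt\kappa\,L^{O(1)}$ |
| CatLoRT, write-once | 0 | $\sqrt\kappa\,(NL)^{O(N)}$ |

### 5.2 Smooth losses near a minimum

For other losses we obtain a local result. Here the frozen weights are stored, and queries may also be Hessian–vector products of the adapter objective $A\mapsto f(W_{\rm acc}+AB)$.

**Corollary 5.2.** *Let $r\ge2$ and $\nabla f(W^*)=0$. On the Frobenius ball of radius $2R$ about $W^*$, suppose that $\nabla^2f$ is $\zeta$-Lipschitz and $(\beta/\kappa)I\preceq\nabla^2f\preceq\beta I$. Assume $R\le\beta/(4\sqrt N\zeta\kappa)$ and $\|W_{\rm acc}-W^*\|_F\le R$.*

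*Then $O(N\log\log(4/\varepsilon))$ accumulations reach distance $\varepsilon R$ from $W^*$ with probability at least $1-\varepsilon$. They use $\sqrt\kappa\,(NL)^{O(N)}$ queries and $O(rn+N^2L^2)$ memory besides $W_{\rm acc}$, where $L=\log(2nm\kappa/\varepsilon)$.*

Both corollaries are proved in Appendix E.

## 6 Conclusion

On convex quadratic losses, $\lceil m/r\rceil$ low-rank accumulations can reproduce any stable linear full-rank optimizer. For a fixed rank ratio, this needs only adapter-sized memory and a polylogarithmic factor more gradients. Neither a momentum buffer nor a stored weight matrix is required for the accelerated rate.

The result concerns query and memory complexity. Its logarithmic exponents are large, and the dense sign matrices add arithmetic that we have not counted. It does not cover Adam, stochastic gradients or global convergence on nonquadratic losses. Whether the write-once overhead can be made polynomial in $m/r$ remains open.

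## A Proof of Proposition 3.1

Put $E=I-W$ and $\eta=1/(\kappa-1)$, and define
$$2f(W)=\|E\|_F^2-\frac{1-1/\kappa}{n}(\operatorname{tr}E)^2=\min_{c\in\mathbb R}\big(\|E-cI\|_F^2+\eta nc^2\big).$$
The Hessian has eigenvalues $1$ and $1/\kappa$, and $W^*=I$.

Suppose $E$ is diagonal with positive entries $e_i$. A stage minimizes jointly over $c$ and the update. For an optimal $c$, the Eckart–Young theorem gives an optimal update that replaces the diagonal entries in a set $\mathcal S$ of size $r$ by $c$. Choose this update. Optimality of $c$ gives
$$c=\frac{\sum_{i\notin\mathcal S}e_i}{n-r+\eta n}\ge\frac{\min_ie_i}{1+2\eta}.$$
After $j$ stages, $E$ is therefore diagonal with all entries at least $(1+2\eta)^{-j}\ge e^{-2\eta j}$. ∎

## B Register programs and random signs

Write $T_j$ and $U_j$ for the Chebyshev polynomials of the first and second kinds.

*Proof of Proposition 3.2.* Inverting the instructions of a program, in reverse order, subtracts $Fz$ from $y$. For single blocks $F,G$ and a third register $u$, the sequence of Ben-Or and Cleve,
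$$u\leftarrow u+Gz,\quad y\leftarrow y+Fu,\quad u\leftarrow u-Gz,\quad y\leftarrow y-Fu,$$
adds $FGz$ to $y$ and restores $u$. Concatenating programs adds their matrices. A block of a product is a sum of at most $K$ block products, which proves rule 2. Taking $G=\alpha I$ proves rule 1.

For rule 3, write $q=\sum_{j=0}^Da_jU_j$, and let $u,v$ be the registers other than $y,z$. For $j=D,\dots,0$, perform the Clenshaw step
$$(u,v)\leftarrow(2Fu-v+a_jz,\ u).$$
This is a sign change, two calls to $F$, an addition and a swap. At the end, $u$ equals $q(F)z$ plus a linear function of the initial $u,v$. Add $u$ to $y$ and undo the steps. Repeat with all $a_j=0$, subtract $u$ from $y$, and undo again. The unwanted term cancels. Calls to $F$ may borrow $y$ and $z$, since they restore them.

For rule 4, use $T_{i+j}=2T_iT_j-T_{|i-j|}$ with $|i-j|\le1$. By rules 1 and 2, doubling the degree multiplies the cost by $O(K)$. Now expand $q$ in the $T_j$. ∎

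**Applying a program to a vector.** If $g$ is explicit or a block of $b$, then
$$y\leftarrow y-Fz,\quad z\leftarrow z+g,\quad y\leftarrow y+Fz,\quad z\leftarrow z-g\tag{3}$$
adds $Fg$ to $y$ and changes nothing else.

*Proof of Proposition 3.3.* We use Vershynin (2018, Theorem 4.6.1): the empirical covariance of $s$ independent, centered, isotropic vectors in $\mathbb R^j$, with subgaussian norm $O(1)$, differs from $I$ in norm by $O(x+x^2)$ with probability at least $1-2e^{-u^2}$. Here $x=(\sqrt j+u)/\sqrt s$.

Let $Q$ be an orthonormal basis of a subspace of dimension $j$, and let $\Delta=Q^\top\Omega\Omega^\top Q-I$. Choose an even $\mu=O(\ell)$ with $\mu\ge\log(2d/\delta)$. For fully independent signs, integrating the tail bound gives
$$\mathbb E\operatorname{tr}\Delta^\mu\le d\,[C'(x+x^2)]^\mu,\qquad x=\sqrt{(j+\mu)/s},$$
with $C'$ absolute. The left side is unchanged if the signs are only $2\mu$-wise independent, as in Nelson & Nguyễn (2013). Such signs are generated by a random polynomial of degree below $2\mu$ over a field of characteristic two and size $\Theta(ds)$.

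Hence $\|\Delta\|\le eC'(x+x^2)$ except with probability $\delta/2$. Apply this to $\mathcal U$, with $c_0$ small, and to $\mathbb R^d$. This proves (1).

For the trace, use Hutchinson's estimator $g^\top Fg$, where $g$ has four-wise independent signs. Its mean is $\operatorname{tr}F$ and its variance is at most $2\|F\|_F^2\le2(\operatorname{tr}F)^2$. The median of $O(\ell)$ averages of $72$ samples has the stated accuracy. To obtain a term $g_i^\top F_{ij}g_j$, read $g_i^\top y$ before and after (3), then undo (3). ∎

## C Proof of Theorem 4.1

We use $(K\ell)^{O(1)}$ random events from Proposition 3.3, each with a fresh seed, and assume that they all occur. We only need the trace estimates to be correct within a factor of two. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order.

**Filters.** For $0<\tau\le\bar\lambda$, set
$$q_\tau(x)=\left[\frac{T_j(1+(\tau-x)/\bar\lambda)}{T_j(1+\tau/\bar\lambda)}\right]^2,\qquad j=\Big\lceil\sqrt{\bar\lambda/\tau}\,\log(2/\delta)\Big\rceil.$$
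Since $T_j(1+u)\ge\frac12e^{j\sqrt u}$ for $0\le u\le1$, we have
$$q_\tau(0)=1,\qquad0\le q_\tau\le1\text{ on }[0,\bar\lambda],\qquad q_\tau\le\delta\text{ on }[\tau,\bar\lambda].$$
Markov's inequality gives $|q_\tau'|\le2(\deg q_\tau)^2/\bar\lambda$ on $[0,\bar\lambda]$. Thus, for an absolute $C_1\ge1$,
$$1-q_\tau(x)\le C_1\ell^2x/\tau.\tag{4}$$

**State.** We maintain programs for $S,E,Z$ and a number $\lambda\le1$, such that
$$Z=Z^\top,\qquad E=I-ZF,\qquad S=FE=E^\top F,\qquad0\preceq S\preceq\lambda I.$$
Initially $(S,E,Z,\lambda)=(F,I,0,1)$. For symmetric $\Phi$, the update
$$S'=S-S\Phi S,\qquad E'=E-E\Phi S,\qquad Z'=Z+E\Phi E^\top\tag{5}$$
preserves the identities.

**One round.** Put $C_2=9+16C_0$ and $\tau_*=1/(2C_2K\kappa)$. Draw $\Omega$, for which (1) holds on the span $\mathcal U$ of $k$ top eigenvectors of $S$. Define
$$\bar\lambda=C_0K\lambda,\qquad P=\Omega^\top S\Omega,\qquad X=S^{1/2}\Omega\Omega^\top S^{1/2}.$$
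The matrices $P$ and $X$ have the same nonzero eigenvalues, all at most $\bar\lambda$. Only $P$ is used by the algorithm.

For $\tau=\bar\lambda,\bar\lambda/2,\dots$, estimate $\operatorname{tr}(I-q_\tau(P))$. Stop as soon as the estimate is at least $k/4$ or $\tau\le\tau_*$. Set
$$\theta=\frac{k\tau}{16C_1\ell^2s},\qquad g(x)=\frac{1-q_\theta(x)}x,\qquad\Phi=\Omega g(P)\Omega^\top.$$
Apply (5), and put $\lambda'=\min\{\lambda,C_2K\tau\}$. If $\tau\le\tau_*$, this is the last round.

Every round starts with $\lambda>\tau_*$, so its chosen $\tau$ exceeds $\tau_*/2$. Hence $C_0K/\theta=O(K^2\kappa\ell^2)$. For large $C$ this gives
$$\delta\le\tau,\qquad1+C_0K/\theta\le\delta^{-1/2}.\tag{6}$$
Also $S^{1/2}\Phi S^{1/2}=Xg(X)$, so
$$S'=S^{1/2}q_\theta(X)S^{1/2},\qquad0\preceq S'\preceq S.\tag{7}$$

**The new norm bound.** We claim that $\lambda_k(P)\le2\tau$. This is clear if $\tau=\bar\lambda$. Otherwise the search did not stop at $2\tau$, so $\operatorname{tr}(I-q_{2\tau}(P))<k/2$. Each eigenvalue of size at least $2\tau$ contributes at least $\frac12$ to this trace, which proves the claim.

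Let $\Pi_{\mathcal U}$ project onto $\mathcal U$. We have $P\succeq\lambda_k(S)\,\Omega^\top\Pi_{\mathcal U}\Omega$, so (1) gives $\lambda_k(S)\le2\lambda_k(P)\le4\tau$.

Let $\Pi$ project onto the eigenvectors of $X$ with eigenvalue below $\theta$. For a unit vector $w$ in its range, write $S^{1/2}w=v_1+v_2$ with $v_1\in\mathcal U$ and $v_2\perp\mathcal U$. Then $\|v_2\|^2\le4\tau$, and
$$\|v_1\|^2\le2\|\Omega^\top v_1\|^2\le4w^\top Xw+4\|\Omega^\top v_2\|^2\le4\tau+16C_0K\tau.$$
Therefore $\|S^{1/2}\Pi S^{1/2}\|=\|\Pi S\Pi\|\le(8+16C_0K)\tau$. By (7), $S'\preceq S^{1/2}\Pi S^{1/2}+\delta S$. With (6), this gives $\|S'\|\le C_2K\tau$, and so $S'\preceq\lambda'I$.

**The number of rounds.** In any round before the last, $\operatorname{tr}(I-q_\tau(P))\ge k/8$. By (4), eigenvalues below $\theta$ contribute at most $k/16$ in total. Thus $X$ has at least $k/16$ eigenvalues of size at least $\theta$.

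Let $Q$ contain the corresponding orthonormal eigenvectors. By (7),
$$S'\preceq S-(1-\delta)S^{1/2}QQ^\top S^{1/2}.$$
Since $X\preceq C_0KS$, we also have $Q^\top(S+\delta I)^{-1}Q\preceq(C_0K/\theta)I$. Using $\det(I-AB)=\det(I-BA)$ and (6),
$$
\begin{aligned}
\frac{\det(S'+\delta I)}{\det(S+\delta I)}
&\le\det\big(I-(1-\delta)Q^\top S(S+\delta I)^{-1}Q\big)\\
&=\det\big(\delta I+(1-\delta)\delta\,Q^\top(S+\delta I)^{-1}Q\big)\le\delta^{k/32}.
\end{aligned}
$$
The quantity $\det(S+\delta I)$ always lies in $[\delta^d,2^d]$. The number $J$ of rounds is therefore at most $64d/k+1=O(K)$.

**Cost.** Let $\tau_j$ be the threshold chosen in round $j$, with $\tau_0=1$. That round starts with $\lambda\le C_2K\tau_{j-1}$, so its filter $q_\theta$ has degree
$$D_j=O\big(K\ell^2\sqrt{\tau_{j-1}/\tau_j}\big).$$
As $P$ is $s\times s$, rules 1–3 show that the round multiplies the largest cost of $S,E,Z$ by at most $K^{O(1)}D_j$. The product telescopes:
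$$\prod_{j=1}^JK^{O(1)}D_j\le(K\ell)^{O(K)}\tau_J^{-1/2}=\tilde O(\sqrt\kappa).\tag{8}$$
Each round estimates $O(\ell)$ traces, using filters of degree at most $D_j$. These searches obey the same bound.

**High accuracy.** After the last round, $\|E\|=\|F^{-1}S\|\le\kappa C_2K\tau_*=\frac12$. Repeat the Newton–Schulz step
$$(E,Z)\leftarrow(E^2,(I+E)Z).$$
It preserves $E=I-ZF$ and the symmetry of $Z$. After $O(\log\ell)$ steps, $\|Z-F^{-1}\|\le\kappa\|E\|\le\delta$. The cost grows by $K^{O(\log\ell)}=\tilde O(1)$. The description consists of one seed and $O(1)$ numbers per round. ∎

## D Proof of Theorem 4.2

We describe exact matrices and give the costs of their computed approximations. Step 6 bounds the errors. Before applying Theorem 4.1, we rescale the matrix using its stated spectral bounds, relaxed by a factor of two.

**Step 1: local coordinates.** For a dyadic subinterval $\mathcal I=[c-h,c+h]$ of $[-1,1]$, put
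$$a=1-|c|\ge h,\qquad\rho=\sqrt a/h,\qquad Y=h^2\big((M-cI)^2+h^2I\big)^{-1}.$$
An eigenvalue $x$ of $M$ gives the eigenvalue $1/(1+\xi^2)$ of $Y$, where $\xi=(x-c)/h$.

We claim that $Y$ has cost $\tilde O(\rho)$. By symmetry, assume $c\ge0$. The matrix $F_1=(1+a)I-M$ has spectrum in $[a,3]$, so its inverse has cost $\tilde O(a^{-1/2})$. Next let
$$F_2=F_1^{-1}\big((M-cI)^2+h^2I\big)F_1^{-1}.$$
With $u=1-x\ge0$, its eigenvalues are
$$\frac{(u-a)^2+h^2}{(u+a)^2}\in\Big[\frac{h^2}{8a^2},\,2\Big].$$
The lower bound follows from $u+a\le(2a/h)(|u-a|+h)$. Thus $F_2^{-1}$ has cost $\tilde O((a/h)a^{-1/2})=\tilde O(\rho)$. So does $Y=h^2F_1^{-1}F_2^{-1}F_1^{-1}$.

**Step 2: the partition.** Start from $[-1,1]$, where $\rho=1$. If an interval has $\rho\ge t$, declare it *short*. Otherwise estimate $\operatorname{tr}Y$ within a factor of two. Declare the interval *light* if the estimate is at most $k/34$, and bisect it if not.

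A light interval has $\operatorname{tr}Y\le k/17$. Hence at most $k$ eigenvalues of $M$ satisfy $|\xi|\le4$.

Bisection increases $\rho$ by a factor below $3$, and $\rho\ge h^{-1/2}$. Every interval encountered therefore satisfies
$$\rho\le3t,\qquad h\ge1/(2t^2).$$
In particular, there are $O(\ell)$ generations. Within a generation the centers are spaced by multiples of $2h$, so the traces sum to at most
$$2d\sum_{j\ge0}(1+4j^2)^{-1}<3d.$$
Each bisected interval has trace at least $k/68$. Thus $O(K)$ intervals are bisected per generation, and there are $O(K\ell)$ intervals in all.

**Step 3: windows.** Fix an interval of the partition. For $i=1,2,3$, let $y_i$ be the midpoint of $1/(1+i^2)$ and $1/(1+(i+1)^2)$. Define the polynomial
$$\sigma_i(y)=\Pr[\operatorname{Bin}(D_0,y)\ge D_0y_i],\qquad 0\le y\le1.$$
By Hoeffding's inequality, a degree $D_0=O(\ell)$ makes $\sigma_i(1/(1+\xi^2))$ at least $1-\delta$ for $|\xi|\le i$, and at most $\delta$ for $|\xi|\ge i+1$.

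Define $w_i(x)$ to be $1$ on the first set, $0$ on the second, and $\sigma_i(1/(1+\xi^2))$ in between. Put $\Psi_i=w_i(M)$. Then $\|\Psi_i-\sigma_i(Y)\|\le\delta$, so rule 4 gives cost $\tilde O(\rho)$. Moreover,
$$\Psi_2\Psi_1=\Psi_3\Psi_1=\Psi_1,\qquad\Psi_3\Psi_2=\Psi_2.$$

**Step 4: reducing the degree.** Write $[c-3h,c+3h]\cap[-1,1]=[c'-h',c'+h']$, so that $h\le h'\le3h$. Set
$$V=\Psi_2(M-c'I)/h',\qquad\varphi(y)=p(c'+h'y).$$
Then $V$ is symmetric, $\|V\|\le1$ and $p(M)\Psi_1=\varphi(V)\Psi_1$.

Bernstein's inequality states that $|p(\omega)|\le e^{t\gamma(\omega)}$ for complex $\omega$, where $\gamma\ge0$ is defined by
$$\cosh\gamma(\omega)=\tfrac12(|\omega-1|+|\omega+1|).$$
Suppose $|\omega-c|\le4h$. If $a\le8h$, then $\cosh\gamma-1\le4h\le32h^2/a$. If $a>8h$, then $1\pm\operatorname{Re}\omega\ge a/2$, which gives $\cosh\gamma-1\le(\operatorname{Im}\omega)^2/a\le16h^2/a$. In both cases $\gamma\le8/\rho$.

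For complex $|y|\le\frac54$, we have $|c'+h'y-c|\le4h$. Hence $|\varphi|\le e^{8t/\rho}$ inside the Bernstein ellipse of parameter $2$. An analytic function bounded by $b_0$ in that ellipse differs on $[-1,1]$ from its degree-$D$ Chebyshev truncation by at most $2b_02^{-D}$ (Trefethen, 2013, Theorem 8.2). So a truncation $\tilde\varphi$ of degree
$$D=O(t/\rho+\ell)$$
is within $\delta$ of $\varphi$ on $[-1,1]$.

**Step 5: applying the local polynomials.** On a short interval, $D=O(\ell)$. Rule 4 gives $\tilde\varphi(V)\Psi_1$ at cost $\tilde O(\rho)=\tilde O(t)$.

On a light interval, the range of $\Psi_3$ has dimension at most $k$. Draw a fresh $\Omega$, for which (1) holds on this range. Define
$$G=I-\Psi_3(I-\Omega\Omega^\top)\Psi_3,\qquad R=G^{-1}\Psi_3\Omega,\qquad\widetilde V=\Omega^\top VR.$$
By (1), $\frac12I\preceq G\preceq\frac32I$. Thus $R$ and the $s\times s$ matrix $\widetilde V$ have cost $\tilde O(\rho)$.

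If $\Psi_3v=v$, then $Gv=\Psi_3\Omega\Omega^\top v$, and so $R\Omega^\top v=v$. In other words, $R$ decodes the compressed vector $\Omega^\top v$. This applies to every column of $V$ and of $V^j\Psi_1$ for $j\ge0$. Induction gives $\widetilde V^j\Omega^\top\Psi_1=\Omega^\top V^j\Psi_1$, and therefore
$$\tilde\varphi(V)\Psi_1=R\,\tilde\varphi(\widetilde V)\,\Omega^\top\Psi_1.$$
By rule 3, the right side has cost $\tilde O((t/\rho+\ell)\rho)=\tilde O(t)$.

Finally, let $\Sigma=\sum_{\mathcal I}\Psi_{1,\mathcal I}$. The partition covers $[-1,1]$, so $\Sigma\succeq I$. Its norm is at most the number of intervals, which is $O(K\ell)$ and at most $2t^2$. Theorem 4.1 then gives cost $\tilde O(t)$ for
$$p(M)=\Sigma^{-1}\sum_{\mathcal I}p(M)\Psi_{1,\mathcal I}.$$
Let $\widehat P$ be the computed approximation of this expression.

**Step 6: errors.** The only delicate operation is evaluating a polynomial at a perturbed matrix that may not be symmetric. Suppose $\|U_j(F)\|\le\alpha$ for all $j\le D$, and let $F'=F+\Delta$. The three-term recurrence gives
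$$U_j(F')-U_j(F)=2\sum_{i<j}U_{j-1-i}(F)\,\Delta\,U_i(F').$$
If $4D\alpha\|\Delta\|\le1$, induction yields
$$\|U_j(F')\|\le2\alpha,\qquad\|U_j(F')-U_j(F)\|\le4D\alpha^2\|\Delta\|.\tag{9}$$
The $U_j$ are orthonormal for the semicircle distribution. A polynomial bounded by $2$ on $[-1,1]$ therefore has coefficients at most $2$ in this basis. Its value changes by $O(D^2\alpha^2\|\Delta\|)$.

For $F=V$ or $F=2Y-I$, we can take $\alpha=D+1$. For $F=\widetilde V$, the identity $R\Omega^\top V=V$ gives $\widetilde V^j=\Omega^\top V^jR$ when $j\ge1$. Thus every polynomial $q$ satisfies
$$q(\widetilde V)=q(0)I+\Omega^\top\big(q(V)-q(0)I\big)R.$$
Since $\|\Omega\|\|R\|=O(K)$, we can take $\alpha=O(KD)$.

Treat each use of Theorem 4.1 as a single operation with error $\Lambda^{O(1)}\delta$. The construction then has a bounded number of layers of sums, products, inverses and polynomials. All norms, inverse norms, degrees, numbers of summands and values of $\alpha$ are at most $(\Lambda\ell)^{O(1)}$, with exponents independent of $C$. Each layer multiplies the error by at most such a factor. Every error is therefore at most $(\Lambda\ell)^{O(1)}\Lambda^{-C}$.

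For large $C$, this is below $\varepsilon$. It is also small enough to preserve the relaxed spectral bounds, the positivity of $Y$ and the factor-two trace estimates. The computed versions of $F_1,F_2,Y,\Psi_i,G,\Sigma$ are exactly symmetric, because they are symmetric expressions in symmetric matrices. So Theorem 4.1 applies wherever we used it.

**Step 7: resources.** There are $(K\ell)^{O(1)}$ random events, so the failure probability is at most $\varepsilon$. We abort any run that exceeds its budget. There are $O(K\ell)$ inversions, each described by $O(K\ell)$ scalars. Instructions are generated recursively with a stack of $O(K+\log\ell)$ frames of constant size. Polynomial coefficients are recomputed when needed by Gaussian quadrature.

The scalar memory is thus $O(K^2\ell^2)$, and all preparation takes $\tilde O(t)$ instructions. Applying (3) to $\widehat P_{ij}$ and $b_j$ for $j=1,\dots,K$ adds block $i$ of $\widehat Pb$ to a register. ∎

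## E Proofs of the training results

For both theorems, apply Theorem 4.2 with accuracy $\varepsilon/\Gamma$ to
$$M=2H/\beta-I,\qquad p(x)=\frac\beta\Gamma\,p_t\Big(\frac{\beta(x+1)}2\Big).$$
Then $\widehat W=(\Gamma/\beta)\widehat Pb$ satisfies (2), and $\ell=O(L)$. We pad $H$ and $b$ with zeros when needed.

If $s/\ell$ is below the constant required in Section 3.4, then $d=O(K\ell)$. Full vectors now fit in scalar memory, and we evaluate $p(M)b$ directly by Clenshaw's recurrence with $O(K^2t)$ block products. In either case, it remains to implement block access by adapter queries.

*Proof of Theorem 4.3.* Use blocks of $r_0=\max\{1,\lfloor r/4\rfloor\}$ columns. Then $s=nr_0$ and $2\le K=O(N)$. Also $2r_0\le r$, so the four registers hold at most $2rn$ numbers.

Let $E_i\in\mathbb R^{r_0\times m}$ select block $i$, and regard a register $z$ as an $n\times r_0$ matrix. Query at $W_{\rm acc}=0$ with
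$$A=[\,z\ \ 0\,],\qquad B=\begin{bmatrix}E_j\\E_i\end{bmatrix}.$$
The second half of the answer is $H_{ij}z-b_i$. The same query with $z=0$ returns $-b_i$. Hence every instruction needs at most two queries.

Compute each block of $\widehat W$ in a cleared register and emit it. Every $r$ consecutive columns form the left factor of one adapter, whose right factor selects those columns. There are $N$ such adapters. ∎

*Proof of Theorem 4.4.* Take $K=4$. The registers are the four quarters of $W_{\rm acc}$ in column order, with at most three padding entries kept as scalars. An instruction that involves neither $H$ nor $b$ can be performed in groups of $r$ columns. It needs $O(N)$ merges, $O(rn)$ scratch space and no queries.

A query with $A=0$ and a column selector $B$ returns $r$ columns of $\nabla f(W_{\rm acc})$. To add a multiple of $H_{ij}z$ to $y$, do the following for each group of $r$ columns that meets quarter $i$:

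1. Swap $z$ into quarter $j$, unless it is already there, and query the group.
2. Negate quarter $j$ and query the group again. Half the difference of the two answers gives the entries of $H_{ij}z$ in this group.
3. Undo the negation and the swap, then add the required multiple of these entries to $y$.

The difference in step 2 does not depend on the other quarters, so earlier changes to $y$ do not affect it. Entries of $b$ are obtained in the same way from $\nabla f(W)+\nabla f(-W)=-2b$.

Each instruction thus uses $O(N)$ queries and $O(N^2)$ merges. Starting from zero, add block $i$ of $\widehat W$ to quarter $i$ for $i=1,\dots,4$. Each addition restores the other quarters, including those already completed. ∎

*Proof of Corollary 5.1.* Choose $1-xp_t(x)$ to be the filter of Appendix C with $\bar\lambda=\beta$, $\tau=\beta/\kappa$ and $\varepsilon/2$ in place of $\delta$. The proofs above apply to this polynomial. We have $t=O(\sqrt\kappa\log(1/\varepsilon))$, $\Gamma\le2t^2$ and
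$$\|p_t(H)b-W^*\|_F\le\tfrac\varepsilon2\|W^*\|_F.$$
Now use (2) with accuracy $\varepsilon/2$, together with $\|b\|_F/\beta\le\|W^*\|_F$. ∎

*Proof of Corollary 5.2.* A sweep visits the $N$ groups of columns in order. At each group, hold the current $W$ fixed and apply the write-once procedure to the quadratic Taylor model at $W$. Its block products are adapter Hessian–vector products. Approximate the Newton step $\Delta$ to relative error $\varepsilon'=\varepsilon/(8\sqrt N)$, and merge only the current group.

Put $\chi=\zeta\kappa/\beta$. The Lipschitz condition gives the usual Newton estimate
$$\|W+\Delta-W^*\|_F\le\tfrac\chi2\|W-W^*\|_F^2.$$
Let $e\le R$ be the error at the start of a sweep. While the current error is at most $\sqrt2e$, we have $\|\Delta\|_F\le2e$. The newly updated group then has error at most
$$\chi e^2+2\varepsilon'e\le\frac e{2\sqrt N}.$$
By induction over the groups, the current error stays below $\sqrt2e$ throughout the sweep.

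With $x=e/R$, the relative error after the sweep is at most $(x^2+\varepsilon x)/4$. This is at most $x^2/2$ while $x\ge\varepsilon$, and never exceeds $x$. Hence $O(\log\log(4/\varepsilon))$ sweeps suffice. Dividing the accuracy parameter of each call by the total number of calls makes the overall failure probability at most $\varepsilon$, without changing the bounds. ∎

## F Finite precision

**Proposition F.1.** *In Theorem 4.2, suppose that $b$ and the initial registers have norm at most $1$, and that each output block is computed once. There is $w=O(\log\Lambda+K\log(K\ell))$ with the following property. If each instruction commits an error of norm at most $2^{-w}$, then, with probability at least $1-\varepsilon$, the registers stay below $2^w$ in norm and the output is within $2\varepsilon$ of $p(M)b$.*

*Proof.* Define the *growth* of a program as the largest operator norm of an initial segment, or of its inverse, acting on the four registers.

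In rules 1–3, an initial segment consists of completed calls and instructions, followed by one unfinished call. An initial segment of a reversed call is the inverse of the complete call followed by an initial segment of the forward call. In rule 3, the completed steps and their inverses have blocks of the forms $\pm U_j(F)$ and $\sum_i\pm a_iU_{j_i}(F)$. Each rule therefore multiplies the largest growth of its operands by a fixed polynomial in the following quantities: $K$, the degree or number of summands, and upper bounds on the coefficients, the operands and the $U_j(F)$.

In Appendix C, implement (5) on the normalized matrices
$$S/\lambda,\qquad E/\nu,\qquad\lambda Z/\nu^2,$$
where $\nu=1$ initially and $\nu'=(1+2D_j^2)\nu$ in round $j$. Markov's inequality gives $\|\lambda\Phi\|\le2D_j^2$, so all three keep norm at most $1$. Also $\lambda/\lambda'\le D_j^2$. The polynomial $\lambda g$ is bounded by $2D_j^2$ on $[0,\bar\lambda]$, and we evaluate it in the symmetric contraction $2P/\bar\lambda-I$.

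Round $j$ thus multiplies the growth by $(KD_j)^{O(1)}$. By (8), all rounds and the final rescaling contribute $\Lambda^{O(1)}(K\ell)^{O(K)}$.

The Newton–Schulz steps, applied to $E$ and $Z/\kappa$, have operands of norm $O(1)$. So do the Chebyshev doublings in rule 4, by (9). Each such sequence contributes $K^{O(\log\ell)}$. Appendix D nests a bounded number of these constructions and of operations whose parameters are $\Lambda^{O(1)}$. Every program therefore has growth at most
$$\mathcal G=\Lambda^{O(1)}(K\ell)^{O(K)}.$$

An error made inside a program is amplified by at most $\mathcal G^2$ before that program ends. All programs are invoked through (3), whose linear part is the identity, so errors from different invocations only add. The total error is at most $\tilde O(t)\,\mathcal G^{O(1)}2^{-w}$, and the exact register contents are at most $(\Lambda\mathcal G)^{O(1)}$.

The stated $w$ makes the error smaller than $\varepsilon/100$. The trace comparisons remain valid: their thresholds are at least $1$, and we used estimates of relative error $\frac13$ only within a factor of two. ∎
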